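\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\ls}{l_{\rm s}}
\newcommand{\lc}{l_{\rm c}}
\newcommand{\cc}{c_{\rm c}}
\newcommand{\rg}{r_{\rm g}}
\newcommand{\rt}{\tilde r_{\rm g}}
\newcommand{\qs}{q_{\rm s}}
\newcommand{\ceq}{c_{\rm eq}}

\title{Sharp Delay Exponents for the Region of Attraction\\ in Predictor Control of Short Unstable Axons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The length of an axon can be regulated through the supply of tubulin at the soma, even when this supply acts with a delay. The backstepping design for this problem predicts the state with a linearized model, so its guarantee is local. This paper determines how large the region of attraction can be as the delay $h$ grows. We study the nonlinear moving-boundary model with a large growth cone and a short target length, for which the equilibrium has exactly one unstable eigenvalue $\sigma$. The input is at rest before the controller starts. The best radius of attraction over all controllers is of order $e^{-\sigma h}$. Every linear predictor built on a fixed stabilizing gain has radius $e^{-(2+o(1))\sigma h}$, essentially the square of the optimum. This remains true if its kernels depend on the current length, subject to a natural Lipschitz bound. Both upper bounds come from solutions in which the axon retracts to zero length in finite time. In addition, every linear time-invariant feedback that respects a fixed input bound and a suitable length bound has $L^2$ radius $O(e^{-3\sigma h/2})$. The proofs rest on a weighted tubulin mass whose evolution is linear up to a term of one sign.
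\end{abstract}

\section{Introduction}

Recovery from a nerve injury requires axons to grow again, and treatments such as Chondroitinase ABC aim to promote this growth \citep{bradbury}. The building material is tubulin. It is made in the soma, carried along the axon, and assembled into microtubules in the growth cone. Continuum models describe this process by a parabolic Partial Differential Equation (PDE) on an interval whose moving end obeys Ordinary Differential Equations \citep{mclean,diehl14,diehl16}.

Feedback control of the axon length was introduced by \citet{demir21}. It was later extended to output feedback \citep{demir22b} and to event-triggered actuation \citep{demir23,demir24}. Our starting point is \citet{demir22a}, who add an input delay. They linearize the dynamics, construct by backstepping a predictor whose kernels depend on the current length, and state local exponential stability for every delay. Their Lyapunov argument bounds the region of attraction from below. It does not show whether the dependence on the delay comes from the proof, the design, or the plant.

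Predictor feedback goes back to \citet{manitius} and \citet{artstein}. It was developed for reaction-diffusion equations by \citet{krstic09} and for the Stefan problem by \citet{koga}. For nonlinear plants, \citet{krstic10} uses exact predictors and \citet{karafyllis} uses approximate ones. These works give sufficient conditions for stability. In the other direction, an unstable pole $\sigma$ and a delay $h$ are known to force a linear closed-loop gain of at least $E=e^{\sigma h}$ \citep{freudenberg}. We know of no earlier result, for this model or another, that determines the exponential rate at which the region of attraction of a linear predictor shrinks.

This paper finds that rate when the growth cone is large and the target length is short. The best controller has radius of order $E^{-1}$. Linear predictors with a fixed nominal gain, including length-scheduled ones, have radius $E^{-2+o(1)}$. Thus linearization doubles the exponent, and no better Lyapunov function can recover the loss. Under bounds on the input and the length, no linear time-invariant controller of any structure has an $L^2$ radius above order $E^{-3/2}$. The parameters we consider form an open set allowed by the hypothesis of \citet{demir22a}, but they do not include the nominal biological values.

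The mechanism is as follows. An error of size $\alpha$ grows to $\alpha_1=E\alpha$ before the first input arrives. A linear predictor removes this pulse up to a residue of size $\alpha_1^2$, which then grows for another delay period. The pulses therefore obey $\alpha_{k+1}\approx E\alpha_k^2$, and they increase when $\alpha\gg E^{-2}$. Such an interplay of transient growth and quadratic terms is familiar from subcritical transition in fluids \citep{trefethen,baggett}. The difficulty is to show that no gain and no scheduling can cancel the residue. We adapt the eigenfunction method of \citet{kaplan} and find an exact coordinate in which the whole nonlinearity has one sign.

Section 2 gives the model and the problem. Section 3 introduces the coordinate and the control laws. Section 4 states and proves the theorems, and Section 5 concludes.

\section{Modeling and Problem Statement}

\subsection{Axon Growth Model}

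We use the model of \citet{demir22a}, writing $h$ for their delay $D_e$:
\begin{align}
c_t&=Dc_{xx}-ac_x-gc,\qquad 0<x<l(t),\label{m1}\\
c_x(0,t)&=-\qs(t-h),\qquad c(l(t),t)=\cc(t),\label{m2}\\
\lc\dot c_{\rm c}&=(a-g\lc)\cc-Dc_x(l(t),t)-(\rg\cc+\rt\lc)(\cc-c_\infty),\label{m3}\\
\dot l&=\rg(\cc-c_\infty).\label{m4}
\end{align}
Here $c$ and $\cc$ are the tubulin concentrations in the axon and the cone, $l$ is the length, and $\qs$ is the input. The constants $D$, $a$ and $g$ describe diffusion, transport and degradation. The cone has size $\lc$, assembly constants $\rg$ and $\rt$, and resting concentration $c_\infty$. All constants are positive.

\subsection{Steady-State Solution}

For a target length $\ls$, the equilibrium profile solves
\[
D\ceq''-a\ceq'-g\ceq=0,\qquad \ceq(\ls)=c_\infty,\qquad D\ceq'(\ls)=(a-g\lc)c_\infty .
\]
The equilibrium input is $\qs^*=-\ceq'(0)$.

\subsection{Reference Error System}

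Put $z_1=\cc-c_\infty$, $z_2=l-\ls$, $X=(z_1,z_2)$ and $U=\qs^*-\qs$. Fix a smooth function $\zeta$ on $[0,\ls]$ that equals $0$ near $0$ and $1$ near $\ls$. For small $z_2$ define
\[
\hat c(x,t)=c(x+z_2\zeta(x),t),\qquad w=\hat c-\ceq,\qquad j=(1+z_2\zeta')^{-1}.
\]
With $b_1=\rg c_\infty+(g+\rt)\lc-a$, the model becomes
\begin{equation}\label{fixed}
\begin{aligned}
w_t&=Dj(j\hat c_x)_x+(\rg z_1\zeta-a)j\hat c_x-g\hat c,& w_x(0,t)&=U(t-h),\\
\lc\dot z_1&=-b_1z_1-Dw_x(\ls,t)-\rg z_1^2,& w(\ls,t)&=z_1,\qquad \dot z_2=\rg z_1 .
\end{aligned}
\end{equation}
The state $y=(w,z_1,z_2)$ lies in $\cH=L^2(0,\ls)\times\mathbb R^2$, with norm $|y|^2=\|w\|_{L^2}^2+\lc z_1^2+z_2^2$. Let $\cV$ be the subspace where $w\in H^1$ and $w(\ls)=z_1$, with norm $\|y\|^2=|y|^2+\|w_x\|_{L^2}^2$. Near the equilibrium, $\|y\|$ is equivalent to the $H^1\times\mathbb R^2$ norm of $(c-\ceq,X)$. The weak form of \eqref{fixed} is
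\begin{equation}\label{abs}
\dot y=Ay+BU(t-h)+N(y),\qquad \|N(y)\|_{\cV'}\le C|X|\,\|y\|\quad\text{for small }X,
\end{equation}
where $A:\cV\to\cV'$ is the linear part and $\langle B,y\rangle=-Dw(0)$. Throughout, $C$ denotes constants that do not depend on $h$ or on the solution.

We use the standard theory of parabolic equations given by forms \citep{lions,tanabe}. Agmon's inequality gives $|\langle B,y\rangle|\le C|y|^{1/2}\|y\|^{1/2}$. Hence, for every $K\in\cV'$ (including $K=0$), the operator $A_K=A+BK$ satisfies G\aa rding's inequality. It has compact resolvent and generates an analytic semigroup on $\cV'$, $\cH$ and $\cV$. Solutions of $\dot y=A_Ky+f$ satisfy
\begin{equation}\label{lions}
\sup_{[0,1]}|y|+\|y\|_{L^2(0,1;\cV)}\le C\big(|y(0)|+\|f\|_{L^2(0,1;\cV')}\big).
\end{equation}
For $0<t\le1$, the semigroup and its adjoint have norm $O(t^{-1/2})$ from $\cV'$ to $\cH$, and $O(t^{-1})$ from $\cV'$ to $\cV$. By duality, $\|e^{A_Kt}B\|\le Ct^{-3/4}$.

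Solutions are understood in the class $L^2(\cV)\cap H^1(\cV')$ locally in time. When $l$ is far from $\ls$, the change of variables is centered at a nearby length. A contraction argument based on \eqref{lions} gives a unique maximal solution for each input in $L^2_{\rm loc}$. The equation for $w$ is linear once $X$ is given. The solution therefore continues as long as $\cc$ is bounded and $l$ stays in a compact subset of $(0,\infty)$.

\subsection{Problem Statement}

The controller starts at $t=0$, and $U(t)=0$ for $t<0$. The input may jump at $t=0$. A controller is any causal rule that produces $U(t)$ for $t\ge0$. It \emph{regulates} an initial state if the solution exists for all time and $|y(t)|\to0$. Its \emph{radius of attraction} is the supremum of the $r$ for which it regulates every state with $\|y(0)\|\le r$. The axon \emph{collapses} if $l(t)\to0$ at a finite time, in which case the state is not regulated. We ask how the radius behaves as $h\to\infty$.

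\subsection{Linearized Reference Error System}

If $A$ is exponentially stable, then $U\equiv0$ has a radius that does not depend on $h$. A limit valid for all controllers therefore requires an unstable equilibrium.

\begin{assumption}\label{as1}
The growth cone is large: $ag\lc>a^2+gD$.
\end{assumption}

\begin{assumption}\label{as2}
The target is short: $\ls<l_*$. The threshold $l_*>0$ depends only on the other model constants and is chosen small enough for Lemmas \ref{spec} and \ref{sign}.
\end{assumption}

Both assumptions are in force from now on. The nominal constants of \citet{diehl16} do not satisfy Assumption \ref{as1}. That assumption implies $g\lc>a$, so $b_1>0$ and
\[
\beta:=\frac{\rg c_\infty(g\lc-a)}{D}>0,\qquad b_0:=g\rg c_\infty-a\beta<0 .
\]
Let $P(s)=\lc s^2+b_1s+b_0$, and let $\sigma_0$ be its positive root.

\begin{lemma}\label{spec}
We have $\ceq>0$ on $[0,\ls]$ and $\qs^*>0$. The operator $A$ has exactly one eigenvalue $\sigma$ with nonnegative real part. It is positive, it tends to $\sigma_0$ as $\ls\to0$, and its eigenspace is spanned by a smooth vector $\phi$ with $z_2\ne0$.
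\end{lemma}

\begin{proof}
The first claim holds for small $\ls$ because $\ceq(\ls)=c_\infty$ and $\ceq'(\ls)=-\beta/\rg$. For an eigenvector with eigenvalue $s$, put $u=w-z_2\zeta\ceq'$. Linearizing \eqref{fixed} gives $\rg z_1=sz_2$ and
\begin{equation}\label{eig}
Du''-au'=(g+s)u,\quad u'(0)=0,\quad \rg u(\ls)=(s+\beta)z_2,\quad -\rg Du'(\ls)=P(s)z_2 .
\end{equation}
Thus $z_2$ determines the eigenvector, and we may take $z_2=1$. Multiplying by $e^{a(\ls-x)/D}\bar u$ and integrating gives
\[
P(s)(\bar s+\beta)+\rg^2\int_0^{\ls}e^{a(\ls-x)/D}\big(D|u'|^2+(g+s)|u|^2\big)dx=0 .
\]
The imaginary part of the first term is $\operatorname{Im}s$ times
\begin{equation}\label{br}
\lc|s|^2+2\lc\beta\operatorname{Re}s+b_1\beta-b_0 ,
\end{equation}
which is positive for $\operatorname{Re}s\ge0$. So every eigenvalue with $\operatorname{Re}s\ge0$ is real.

For $s\ge0$, the solution of the first two conditions in \eqref{eig} with $u(0)=1$ is positive and increasing. Put $\Lambda(s)=Du'(\ls)/u(\ls)$. By the Riccati equation for $Du'/u$, the function $\Lambda$ increases with $s$ and tends to zero locally uniformly as $\ls\to0$. The eigenvalue condition is $P(s)/(s+\beta)+\Lambda(s)=0$. The derivative of the first term is \eqref{br} divided by $(s+\beta)^2$, so the left side is strictly increasing. For small $\ls$ it has exactly one zero, and this zero tends to $\sigma_0$.
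\end{proof}

The coefficient $b_0$ comes from the term $\ceq'(l)-\ceq'(\ls)$ in the cone equation. This term is absent from the error system printed in \citet{demir22a} and is included in \citet{demir23}. Our results concern the physical model \eqref{m1}--\eqref{m4} and predictors built on its Jacobian $A$.

\section{Transformation and State Feedback Laws}

\subsection{Weighted Mass Transformation}

For $s>0$, let $\mu_+>0>\mu_-$ be the roots of $D\mu^2+a\mu=g+s$, and set
\[
\psi(x)=\frac{\mu_+e^{\mu_+x}-\mu_-e^{\mu_-x}}{\mu_+-\mu_-}>0 .
\]
Then $\psi(0)=1$ and $D\psi'+a\psi=(g+s)\int_0^x\psi$. Define
\begin{align*}
\Theta(l)&=\frac1{\rg}\int_{\ls}^l\big(D\psi'+(g+\rt+s)\lc\psi\big)dx,&
W&=c_\infty(D\psi'+g\lc\psi)+s\Theta,\\
M&=\int_0^lc\,\psi\,dx+\lc z_1\psi(l)+\Theta(l),&
\xi_s&=(M_{\rm eq}-M)/D,
\end{align*}
where $M_{\rm eq}=\int_0^{\ls}\ceq\psi$ is the equilibrium value of $M$. Testing \eqref{m1} with $\psi$ gives
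\[
\frac d{dt}\int_0^lc\psi=s\int_0^lc\psi+D\qs(t-h)+\psi(l)\big[\cc\dot l+Dc_x(l,t)-a\cc\big]-D\psi'(l)\cc .
\]
By \eqref{m3} and \eqref{m4}, the bracket equals $-\lc\dot z_1-g\lc\cc-\rt\lc z_1$. Adding the derivatives of the other two terms of $M$ yields
\[
\dot M=sM+D\qs(t-h)+\lc\rg\psi'(l)z_1^2-W(l).
\]
Subtracting the same identity at equilibrium, we obtain, along every solution,
\begin{equation}\label{kap}
\dot\xi_s=s\xi_s+U(t-h)+n_s,\qquad
n_s=\frac{W(l)-W(\ls)-\lc\rg\psi'(l)z_1^2}{D}.
\end{equation}
Unless stated otherwise, we take $s=\sigma$ and write $\xi$ and $n$.

\subsection{Sign of the Nonlinear Term}

\begin{lemma}\label{sign}
There is $\bar l\in(\ls,D/(4a)]$ with the following properties.
\begin{enumerate}
\item[(i)] $\psi'<0$ on $[0,\bar l]$, the function $\Theta$ is increasing, and $\Theta(\bar l)>M_{\rm eq}$.
\item[(ii)] $C^{-1}|X|^2\le n\le C|X|^2$ whenever $0<l\le\bar l$.
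\item[(iii)] $\xi=\ell y+O(|y|^2)$ for a bounded functional $\ell$ on $\cH$ with $\ell A=\sigma\ell$ and $\ell B=1$. One can normalize $\ell\phi=1$, and $e^{At}$ decays exponentially on $\ker\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\psi'(0)=-a/D$, we can fix $\bar l\le D/(4a)$ such that $\psi'<0$ on $[0,\bar l]$ for all $s$ near $\sigma_0$. Also $\rg\Theta'\ge(g\lc-a)\psi>0$. As $\ls\to0$, the number $\Theta(\bar l)$ has a positive limit and $M_{\rm eq}\to0$.

(ii) The equation for $\psi$ gives
\[
\rg W'=P(\sigma)\psi+(\sigma+\beta)(D\psi'+a\psi).
\]
Let $u$ solve \eqref{eig} with $s=\sigma$ and $z_2=1$. The function $Du'\psi-u(D\psi'+a\psi)$ is constant and vanishes at $0$. Evaluating it at $\ls$ gives $W'(\ls)=0$.

By its definition, $W'$ is obtained from $\psi$ by a differential operator with positive constant coefficients. Thus $W'=\omega_+e^{\mu_+x}+\omega_-e^{\mu_-x}$ with $\omega_+>0$, and $W'(\ls)=0$ forces $\omega_-<0$. Hence $W''>0$ everywhere, and $\ls$ is the minimum point of $W$. Together with $\psi'<0$, this proves (ii).

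(iii) The map $y\mapsto\xi$ is smooth near $0$ in $\cH$. Its derivative $\ell$ is represented by an element of $\cV$, and the linear part of \eqref{kap} reads $\ell A=\sigma\ell$, $\ell B=1$. For the eigenvector with $z_2=1$ we have $u>0$, so
\[
-D\,\ell\phi=\int_0^{\ls}u\psi+\Big(c_\infty+\frac{\lc\sigma}{\rg}\Big)\psi(\ls)+\Theta'(\ls)>0 .
\]
Therefore $\ker\ell$ is an invariant complement of $\phi$. By Lemma \ref{spec}, the spectrum of $A$ on it lies in the open left half-plane. The semigroup is analytic, so it decays exponentially there.
\end{proof}

The inequality $\bar l\le D/(4a)$ is Assumption 3 of \citet{demir22a}.

\subsection{Control Laws}

Write $E=e^{\sigma h}$. Fix any $K\in\cV'$ for which $A+BK$ is exponentially stable. One choice is $K=-2\sigma\ell$. Gains that use $w(0)$, as backstepping gains do, are also allowed.

The \emph{nonlinear predictor} is $U(t)=Ky(t+h)$, where $y(t+h)$ is computed from $y(t)$ and the stored inputs by solving \eqref{abs}, as in \citet{krstic10}. The \emph{linear predictor} is $U(t)=Kp(t)$, where
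\begin{equation}\label{pred}
p(t)=e^{Ah}y(t)+\int_0^he^{A\tau}BU(t-\tau)\,d\tau .
\end{equation}
Following the structure of the law of \citet{demir22a}, we let the kernels depend on the current length. Fix $C_0,m\ge0$. A \emph{scheduled linear predictor} is a law
\begin{equation}\label{law}
U(t)=\gamma(l(t))\,y(t)+\int_0^hk(\tau,l(t))\,U(t-\tau)\,d\tau
\end{equation}
with $\gamma(\ls)=Ke^{Ah}$ and $k(\tau,\ls)=Ke^{A\tau}B$, such that
\begin{equation}\label{lip}
\|\gamma(l)-\gamma(l')\|_{\cH'}\le C_0h^mE\,|l-l'|,\qquad
|k(\tau,l)-k(\tau,l')|\le C_0h^me^{\sigma\tau}|l-l'|
\end{equation}
for $l$ and $l'$ within $1/h$ of $\ls$. Outside this range the law is arbitrary. Condition \eqref{lip} describes the growth produced by freezing the length. For example, a factor $e^{\sigma(l)\tau}$ with $\sigma(l)$ smooth and $\sigma(\ls)=\sigma$ satisfies it with $m=1$. Equation \eqref{law} is a Volterra equation with an integrable kernel, so the method of steps gives a continuous $U$ while $l$ stays in this range.

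Finally, a \emph{linear time-invariant feedback} is a law
\begin{equation}\label{lti}
U(t)=\int_{[0,t]}\langle\eta(d\tau),y(t-\tau)\rangle,
\end{equation}
where $\eta$ is an $\cH$-valued measure of locally bounded variation. It may depend on $h$ in any way, with no bound on its gain or memory. The linear predictor has this form.

\section{Stability Analysis}

In the three theorems, Assumptions \ref{as1} and \ref{as2} hold and $h$ is sufficiently large. The first theorem is the benchmark.

\begin{theorem}\label{t1}
There is a smooth initial state with positive concentration and $\|y(0)\|\le Ce^{-\sigma h}$ from which the axon collapses by time $h$ under every controller. The nonlinear predictor regulates every state with $|y(0)|\le C^{-1}e^{-\sigma h}$. Hence the best radius of attraction is of order $e^{-\sigma h}$.
\end{theorem}

The main result gives the exact exponent for linear predictors.

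\begin{theorem}\label{t2}
Fix $K$, $C_0$ and $m$. Every scheduled linear predictor has the following properties.
\begin{enumerate}
\item[(i)] It regulates every state with $|y(0)|\le C^{-1}h^{-2m-2}e^{-2\sigma h}$.
\item[(ii)] Let $\nu\ge1$ be an integer, let $\varepsilon=2^{2-\nu}/3$, and let $v\in\cV$ satisfy $|v|=1$ and $\ell v\ne0$. For $h\ge h_0(\nu,v)$, the axon with $y(0)=e^{-(2-\varepsilon)\sigma h}v$ collapses by time $(\nu+\frac34)h$.
\end{enumerate}
Hence its radius of attraction is $e^{-(2+o(1))\sigma h}$ as $h\to\infty$.
\end{theorem}

Both theorems hold whether the initial error is measured in $\cH$ or in $\cV$. The third uses $\cH$ and requires no predictor structure.

\begin{theorem}\label{t3}
Fix $\bar U>0$, and let $\bar l$ be as in Lemma \ref{sign}. Suppose that a linear time-invariant feedback regulates every $y(0)\in\cH$ with $|y(0)|\le r$, while keeping $|U(t)|\le\bar U$ and $l(t)\le\bar l$ for all $t$. Then $r\le Ce^{-3\sigma h/2}$, where $C$ does not depend on the feedback.
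\end{theorem}

We first give a criterion for collapse and an estimate near the equilibrium.

\subsection{Collapse and local estimates}

Define the positive constants
\[
\xi_-=\frac{\Theta(\bar l)-M_{\rm eq}}D,\qquad \xi_+=\frac{M_{\rm eq}+\lc c_\infty-\Theta(0)}D .
\]

\begin{lemma}\label{col}
Let the initial concentrations be nonnegative, let $l(0)<\bar l$, and let $|U(t-h)|\le\qs^*$ on $[0,T]$. Let $f:[0,T]\to(-\xi_-,\infty)$ satisfy $f(T)>\xi_+$. Suppose that $\xi(t)\ge f(t)$ for every $t\le T$ such that the solution exists and has $l\le\bar l$ on $[0,t]$. Then the axon collapses by time $T$.
\end{lemma}

\begin{proof}
We have $\qs\ge0$, and the reaction term in \eqref{m3} equals $\rt\lc c_\infty>0$ at $\cc=0$. Test \eqref{m1}--\eqref{m3} with the negative part $c^-$. On any compact interval of existence, the derivative of $\int_0^l(c^-)^2+\lc(\cc^-)^2$ is then at most a constant times this quantity. Hence $c\ge0$ and $\cc\ge0$.

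At a first time $t\le T$ with $l(t)=\bar l$, we would have $z_1\ge0$. Then $M\ge\Theta(\bar l)$ and $\xi\le-\xi_-$, which contradicts $\xi\ge f$. So $l<\bar l$ throughout.

Since $\psi\le1$ on $[0,\bar l]$ and $z_1\ge-c_\infty$, it follows that $M\ge\Theta(0)-\lc c_\infty$, that is, $\xi\le\xi_+$. The solution therefore cannot exist on all of $[0,T]$. Moreover, $\xi>-\xi_-$ gives $\lc z_1\psi(l)\le\Theta(\bar l)-\Theta(0)$, so $\cc$ and $\dot l$ are bounded. Thus $l$ has a limit at the maximal time, and the continuation criterion forces this limit to be zero.
\end{proof}

For a $\cV$-valued function put $[y](t)=|y(t)|+\|y\|_{L^2((t-1)_+,t;\cV)}$. For a scalar function put
\[
f^\sharp(t)=\sup_{0\le s\le t}e^{s/h}|f(s)|,
\]
with $f^\sharp(t)=0$ for $t<0$. Let $Y=[y]^\sharp$.

\begin{lemma}\label{loc}
There is $\delta>0$, independent of $h$, such that the following holds. If $|y(0)|\le\alpha$ and $Y(t)\le\delta$, then
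\begin{align}
[y-\xi\phi]^\sharp(t)&\le C\big(\alpha+U^\sharp(t-h)+Y(t)^2\big),\label{slave}\\
Y(t)&\le C\big(\alpha+U^\sharp(t-h)+\xi^\sharp(t)\big).\label{Yb}
\end{align}
If $\alpha E$ is below a fixed small constant, the solution exists on $[0,h]$ and satisfies there
\begin{equation}\label{dead}
Y(t)\le C\alpha e^{\sigma t},\qquad [\tilde y](t)\le C(\alpha+\alpha^2e^{2\sigma t}),\qquad \tilde y(t):=y(t)-e^{\sigma t}(\ell y(0))\phi .
\end{equation}
\end{lemma}

\begin{proof}
The function $y-(\ell y)\phi$ solves the projection of \eqref{abs} on $\ker\ell$, where the semigroup decays at a fixed rate. For large $h$ this rate exceeds $2/h$. By \eqref{abs},
\[
\|N(y)\|_{L^2((s-1)_+,s;\cV')}\le Ce^{-s/h}Y(s)^2 .
\]
Apply \eqref{lions} on unit intervals and sum the resulting geometric series. Since $\xi-\ell y=O(|y|^2)$, this gives \eqref{slave}. Absorbing $Y^2$ gives \eqref{Yb}.

For $t\le h$ no input has arrived, so \eqref{kap} and Lemma \ref{sign} give
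\[
|\xi(t)-e^{\sigma t}\xi(0)|\le C\int_0^te^{\sigma(t-s)}Y(s)^2ds .
\]
If $Y(s)\le C_1\alpha e^{\sigma s}$ on $[0,t]$, the right side is at most $CC_1^2\alpha^2e^{2\sigma t}$. For large $C_1$ and small $\alpha E$, estimate \eqref{Yb} then improves the assumed bound strictly. The first part of \eqref{dead} follows by continuity, and the second follows from \eqref{slave}.
\end{proof}

\subsection{The limit for all controllers}

\begin{proof}[Proof of Theorem \ref{t1}]
Take $y(0)=2\xi_+E^{-1}\phi$. For large $h$ the concentration is positive and $E\xi(0)>\xi_+$. While $t\le h$ and $l\le\bar l$, identity \eqref{kap} and $n\ge0$ give $\xi(t)\ge e^{\sigma t}\xi(0)$. Lemma \ref{col} applies with $T=h$.

Under the nonlinear predictor, \eqref{dead} gives $|y(h)|\le CE|y(0)|$. For $t\ge h$ we have $\dot y=(A+BK)y+N(y)$. The argument for \eqref{slave}, restarted at time $h$ with this stable generator, gives $Y\le C(|y(h)|+Y^2)$. If $E|y(0)|$ is small, then $Y$ stays small, so $y$ decays exponentially.
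\end{proof}

\subsection{The exact exponent for linear predictors}

Consider the law \eqref{law} with $|y(0)|\le\alpha$. Define the continuous nondecreasing functions
\begin{gather*}
\Pi=(\|p\|+|U|)^\sharp,\qquad H(t)=E^{-1}\!\!\sup_{(t-h)_+\le s\le t}\!\!e^{\sigma(t-s)}\Pi(s),\qquad G=Y+H,\\
S(t)=\sup_{(t-h)_+\le s\le t}e^{\sigma(t-s)}\big(\alpha+G(s)^2\big).
\end{gather*}
The function $H$ measures the inputs in transit, and $U^\sharp(t-h)\le\Pi(t-h)\le H(t)$.

Integrating \eqref{kap} over one delay period gives
\begin{equation}\label{split}
\xi(t)=J(t)+\rho(t),\qquad J(t)=\int_{(t-h)_+}^te^{\sigma(t-s)}n(s)\,ds ,
\end{equation}
where $\rho(t)=e^{\sigma t}\xi(0)$ for $t\le h$. For $t\ge h$, applying $\ell$ to \eqref{pred} shows that
\begin{equation}\label{rho}
\rho(t)=\ell p(t-h)+E\,(\xi-\ell y)(t-h).
\end{equation}
Thus $J$ is the part of $\xi$ produced by the nonlinearity after the prediction was made. These identities do not require $y(t)$ to be small.

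\begin{lemma}\label{loop}
As long as $G(t)\le1/h$, we have, with $C_h=Ch^{m+1}$,
\begin{equation}\label{main}
\Pi(t)\le C_hE\big(\alpha+G(t)^2\big),\qquad G(t)\le C_hS(t).
\end{equation}
\end{lemma}

\begin{proof}
Let $d=U-Kp$. By \eqref{lip},
\[
|d(t)|\le C_0h^m|z_2(t)|\Big(E|y(t)|+\int_0^he^{\sigma\tau}|U(t-\tau)|\,d\tau\Big),
\]
so $d^\sharp\le Ch^{m+1}EG^2$. The variation of constants formula and \eqref{pred} give
\[
\dot p=(A+BK)p+Bd+e^{Ah}N(y),\qquad p(0)=e^{Ah}y(0).
\]
The norm of $e^{Ah}$ from $\cV'$ to $\cV$ is at most $CE$. Hence, for some $\lambda>0$ independent of $h$,
\[
\|p(t)\|\le CE\alpha e^{-\lambda t}+C\int_0^te^{-\lambda(t-s)}\Big(\frac{|d(s)|}{(t-s)^{3/4}}+E\|N(y(s))\|_{\cV'}\Big)ds .
\]
This proves the first inequality, and with it $H\le Ch^{m+1}S$. Next, $n\le C|y|^2$ gives $J^\sharp\le ChS$, and the formulas for $\rho$ give $\rho^\sharp\le C(H+S)$. The second inequality now follows from \eqref{Yb}.
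\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
In both parts $\alpha$ is exponentially small, so \eqref{law} gives $G(0)\le C\alpha$.

For (i), let $\alpha\le(8C_h^2E^2)^{-1}$. If $G(t)\le2C_hE\alpha$, then \eqref{main} gives
\[
G(t)\le C_hE(\alpha+4C_h^2E^2\alpha^2)\le\tfrac32C_hE\alpha .
\]
By continuity this bound holds for all time. The solution is global and $|y(t)|\le2C_hE\alpha e^{-t/h}$.

For (ii), put $\alpha=E^{-2+\varepsilon}$, $\alpha_0=0$ and $\alpha_k=E^{-1+2^{k-1}\varepsilon}$ for $k\ge1$. Then
\[
\alpha_1=E\alpha,\qquad \alpha_{k+1}=E\alpha_k^2\ \ (k\ge1),\qquad \alpha_k\le E^{-\varepsilon}\alpha_{k+1},\qquad \alpha_\nu=E^{-1/3}.
\]
We write $f_1\lesssim f_2$ if $f_1\le h^Cf_2$, where $C$ may depend on $\nu$ and $v$.

\emph{Step 1: upper bound on the pulses.} Let $F_k(t)=\alpha_{k+1}e^{\sigma(t-(k+1)h)}$. We claim that
\begin{equation}\label{env}
G(t)\lesssim\alpha_k+F_k(t)\qquad\text{for }kh\le t\le(k+1)h,\quad 0\le k<\nu .
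\end{equation}
Note that $F_0(t)=\alpha e^{\sigma t}$, and that $F_k(t)=\alpha_k^2e^{\sigma(t-kh)}$ for $k\ge1$. We use induction on $k$.

The term of $S(t)$ containing $\alpha$ is at most $\alpha_k+F_k(t)$. If $k\ge1$ and $t-h\le s\le kh$, the induction hypothesis gives
\[
e^{\sigma(t-s)}G(s)^2\lesssim E\alpha_{k-1}^2+\alpha_k^2e^{\sigma(t-kh)}\le\alpha_k+F_k(t).
\]
By \eqref{main} there is thus a number $Q$ with $2\le Q\le h^C$ such that $G(kh)\le Q(\alpha_k+F_k(kh))$ and, while $G\le1/h$,
\[
G(t)\le Q\big(\alpha_k+F_k(t)\big)+Q\sup_{kh\le s\le t}e^{\sigma(t-s)}G(s)^2 .
\]
Suppose that $G\le2Q\alpha_k+10Q^3F_k$ on $[kh,t]$. Since $\alpha_{k+1}\le E^{-1/3}$, this bound is below $1/h$. The supremum is at most $(8Q^2+200Q^6\alpha_{k+1})F_k(t)$, so
\[
G(t)\le Q\alpha_k+\big(Q+8Q^3+o(1)\big)F_k(t).
\]
This is a strict improvement, and \eqref{env} follows by continuity.

In particular, the solution exists on $[0,\nu h]$, and $G\lesssim E^{-1/3}$ there. Combining \eqref{env} with \eqref{rho} and the first inequality of \eqref{main} gives, for $1\le k\le\nu$,
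\begin{equation}\label{err}
U^\sharp(t-h)+|\rho(t)|\lesssim\alpha_k+\alpha_{k+1}e^{2\sigma(t-(k+1)h)},\qquad kh\le t\le(k+1)h .
\end{equation}
The rate here is $2\sigma$, while $J$ will grow at the rate $\sigma$. The controller's contribution is therefore negligible shortly before time $(k+1)h$.

\emph{Step 2: lower bound on the pulses.} We claim that for $1\le k\le\nu$ there is $L_k\in[0,C\log h]$ with
\begin{equation}\label{low}
n(t)\gtrsim\alpha_k^2\qquad\text{on }I_k=[kh-L_k-1,\;kh-L_k].
\end{equation}
For $k=1$ take $L_1=0$. Since $\ell v\ne0$ and $\phi$ has a nonzero $z_2$ component, \eqref{dead} gives $|z_2|\ge C^{-1}\alpha_1$ on $I_1$. Lemma \ref{sign}(ii) gives the claim.

Assume \eqref{low} for some $k\le\nu$. If $kh\le t\le(k+1)h-L_k-1$, then $I_k\subset[t-h,t]$. Provided that $l\le\bar l$ up to time $t$, the integrand of $J(t)$ is nonnegative, so the contribution of $I_k$ cannot be cancelled:
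\begin{equation}\label{Jlow}
J(t)\gtrsim\alpha_k^2e^{\sigma(t-kh)}=F_k(t).
\end{equation}
Now let $k<\nu$. The proviso holds by Step 1. By \eqref{slave}, \eqref{split}, \eqref{env} and \eqref{err},
\[
|y(t)-J(t)\phi|\lesssim\alpha_k+\alpha_{k+1}^2+\alpha_{k+1}e^{2\sigma(t-(k+1)h)} .
\]
Take $L_{k+1}=C_2\log h\ge L_k+1$. On $I_{k+1}$ we obtain
\[
\frac{|y-J\phi|}{J}\le h^C\Big((E^{-\varepsilon}+E^{-1/3})h^{\sigma C_2}+h^{-\sigma C_2}\Big),
\]
with $C$ independent of $C_2$. For $\sigma C_2>C$ the right side tends to zero. Hence $|z_2|\ge C^{-1}J\gtrsim\alpha_{k+1}$ on $I_{k+1}$, which proves \eqref{low} for $k+1$.

\emph{Step 3: collapse.} Let $T=(\nu+\frac34)h$. The inputs that arrive by time $T$ were issued before time $\nu h$. Since $\alpha_{\nu+1}=E^{1/3}$, estimate \eqref{err} gives
\[
U^\sharp(T-h)+\sup_{[\nu h,T]}|\rho|\lesssim E^{-1/3}+E^{1/3}E^{-1/2}\lesssim E^{-1/6}.
\]
In particular $|U(t-h)|\le\qs^*$ on $[0,T]$. On $[0,\nu h]$ we have $\xi=o(1)$. On $[\nu h,T]$, as long as the solution exists with $l\le\bar l$, \eqref{split} and \eqref{Jlow} give
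\[
\xi(t)\ge h^{-C}E^{-2/3}e^{\sigma(t-\nu h)}-o(1).
\]
At $t=T$ the right side equals $h^{-C}E^{1/12}-o(1)$, which exceeds $\xi_+$. The initial concentration is positive for large $h$, because $v\in\cV$ is bounded. Lemma \ref{col} proves (ii).

Since $\nu$ is arbitrary, (i) and (ii) give the stated radius.
\end{proof}

\subsection{The limit for linear time-invariant feedback}

The idea is that $n\ge0$ forces the input to have a part that is even in the initial error. Before time $h$, a linear feedback can obtain such a part only from the small nonlinear terms in its measurements.

\begin{proof}[Proof of Theorem \ref{t3}]
Suppose that the hypothesis holds with $r\ge\alpha:=RE^{-3/2}$, where $R$ is a large constant. Below, $C$ may depend on $\bar U$ but not on $R$ or $\eta$, and $h$ is large given $R$. Let $\cH_0=\{y\in\cH:z_2=0\}$. For each unit vector $v\in\cH_0$, consider the solution with $y(0)=\alpha v$, and call its input $U_v$. Define $\Omega\ge0$ by
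\[
\Omega^2=\sup_v\int_0^\infty e^{-\sigma(t-h)}n(t)\,dt .
\]

\emph{Step 1: consequences of the mass identity.} These solutions are bounded, so \eqref{kap} gives
\begin{equation}\label{lap}
\int_0^\infty e^{-\sigma(t-h)}n\,dt=-E\xi(0)-\int_0^\infty e^{-\sigma t}U_v\,dt .
\end{equation}
Thus $\Omega\le C$. Choosing $v$ with $\ell v\ne0$ and using \eqref{dead} on $[h-1,h]$ gives
\begin{equation}\label{Olow}
\Omega\ge C^{-1}\alpha E .
\end{equation}
Add \eqref{lap} for $v$ and $-v$. Both left sides are nonnegative, and the linear parts of $\xi(0)$ cancel. Therefore
\begin{equation}\label{even}
\Omega^2\le C\alpha^2E+\sup_v\int_0^\infty e^{-\sigma t}|U_v+U_{-v}|\,dt .
\end{equation}
Next integrate \eqref{kap} with $s=2\sigma$ from time $h$ onward. We have $|\xi_{2\sigma}(h)|\le C\alpha E$ and $|n_{2\sigma}|\le C(\sqrt n+n)$ for $l\le\bar l$. The Cauchy--Schwarz inequality and \eqref{Olow} give
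\begin{equation}\label{two}
\Big|\int_0^\infty e^{-2\sigma t}U_v\,dt\Big|\le C(\alpha E+\Omega+\Omega^2)\le C\Omega .
\end{equation}

\emph{Step 2: the nonlinearity before time $h$.} By \eqref{fixed}, the $z_2$ component of $N$ is zero. Its only term involving $w_{xx}$ is $D(j^2-1)w_{xx}$, which is supported in a compact interval $I\subset(0,\ls)$. Hence
\[
|N(y)|\le C|X|\,\|y\|+C|z_2|\,\|w_{xx}\|_{L^2(I)} .
\]
Since $z_2(0)=0$, we have $|z_2(t)|\le C\alpha\min(t,1)e^{\sigma t}$. Interior $L^2$ regularity for the first equation in \eqref{fixed}, together with \eqref{dead}, bounds the norm of $\min(s,1)w_{xx}(\cdot,s)$ in $L^2((t-1)_+,t;L^2(I))$ by $C\alpha e^{\sigma t}$. So $N(y)$ takes values in $\cH_0$, and
\begin{equation}\label{N1}
\|N(y)\|_{L^2((t-1)_+,t;\cH)}\le C\alpha^2e^{2\sigma t},\qquad t\le h .
\end{equation}

The function $\tilde y$ in \eqref{dead} solves $\dot{\tilde y}=A\tilde y+N(y)$. For $t\ge2$, interior regularity therefore bounds its second space derivative in $L^2(t-1,t;L^2(I))$ by $C(\alpha+\alpha^2e^{2\sigma t})$. Since $\phi$ is smooth, $N(\theta\phi)=\theta^2N_2+O(\theta^3)$ in $\cH_0$ for a fixed vector $N_2$. It follows that, for $t\le h$,
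\begin{equation}\label{N2}
N(y)=\alpha^2(\ell v)^2e^{2\sigma t}N_2+\tilde N,\qquad
\|\tilde N\|_{L^2((t-1)_+,t;\cH)}\le C(\alpha^2e^{\sigma t}+\alpha^3e^{3\sigma t}).
\end{equation}
For $t\le2$ this is immediate from \eqref{N1}.

\emph{Step 3: the even part of the input.} Let $\Gamma(t)$ be the projection on $\cH_0$ of $\int_{[0,t]}e^{A^*(t-\tau)}\eta(d\tau)$. For $t\le h$, variation of constants in \eqref{lti} gives
\begin{equation}\label{resp}
U_v(t)=\alpha\langle\Gamma(t),v\rangle+\int_0^t\langle\Gamma(t-s),N(y(s))\rangle\,ds .
\end{equation}
The number $\bar\Gamma=\sup_{t\le h}e^{-2\sigma t}|\Gamma(t)|$ is finite. Taking the supremum over $v$ in \eqref{resp} and using \eqref{N1} gives $\alpha\bar\Gamma\le\bar U+C\alpha^2h\bar\Gamma$. Thus $\bar\Gamma\le2\bar U/\alpha$, and consequently
\begin{equation}\label{gam}
|U_v(t)-\alpha\langle\Gamma(t),v\rangle|\le Ch\alpha e^{2\sigma t},\qquad |\Gamma(t)|\le\bar U/\alpha+Che^{2\sigma t}.
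\end{equation}
Integrate the first estimate against $e^{-2\sigma t}$. By \eqref{two}, $|U_v|\le\bar U$ and $h^2\alpha\le C\Omega$, we get
\[
\alpha\Big|\int_0^te^{-2\sigma\tau}\Gamma(\tau)\,d\tau\Big|\le C(\Omega+e^{-2\sigma t}).
\]
The $N_2$ term of \eqref{N2} therefore contributes at most $C(\alpha\Omega e^{2\sigma t}+\alpha)$ to \eqref{resp}. By \eqref{gam}, the term $\tilde N$ contributes at most $C(\alpha e^{\sigma t}+\alpha^2Ee^{2\sigma t})$. The first term of \eqref{resp} is odd in $v$. Using \eqref{Olow}, we conclude that
\[
|U_v(t)+U_{-v}(t)|\le C\big(\alpha\Omega e^{2\sigma t}+\alpha e^{\sigma t}\big),\qquad t\le h .
\]

The left side is also at most $2\bar U$ for all $t$. Moreover, $\int_0^\infty e^{-\sigma t}\min(1,\theta e^{2\sigma t})\,dt\le C\sqrt\theta$ for $\theta>0$. Hence \eqref{even} yields
\[
\Omega^2\le C\big(\sqrt{\alpha\Omega}+\alpha h+\alpha^2E+E^{-1}\big)\le C\big(\sqrt{\alpha\Omega}+E^{-1}\big).
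\]
By \eqref{Olow}, $\Omega^2\ge C^{-1}R^2E^{-1}$, so the last term can be absorbed when $R$ is large. Then $\Omega^3\le C\alpha$, and \eqref{Olow} gives $R^2=\alpha^2E^3\le C$. This is false for large $R$.
\end{proof}

\section{Conclusion}

For a short axon with a large growth cone, an input delay $h$ limits every controller to a radius of attraction of order $e^{-\sigma h}$, and exact nonlinear prediction attains this order. Prediction with the linearized model and a fixed nominal gain reduces the radius to $e^{-(2+o(1))\sigma h}$, with or without length scheduling of the form \eqref{lip}. For linear time-invariant feedback under the constraints of Theorem \ref{t3}, the best exponent lies between $\frac32\sigma$ and $2\sigma$, and we have not determined it. Oscillatory instabilities also remain open, because the sign argument needs a real eigenvalue.

\end{document}
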